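# Optimal Approximation of the Proximal Step for Nonconvex Regularized Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensors are often learned by applying a nonconvex penalty to the singular values of several unfoldings. The proximal step of such a regularizer couples the modes, so existing solvers use a surrogate or stop at a critical point. In this paper, we determine how well its global minimum can be approximated. We give an SVD-based algorithm that comes within a factor $e/(e-1)+\varepsilon\approx1.58$ of the minimum, for every concave nondecreasing penalty and every tensor of any order. It also returns a lower bound that certifies this factor. The constant is optimal: improving it is Unique-Games-hard for the capped-$\ell_1$, log-sum and rank penalties. For third-order tensors, we show that there is no polynomial-time approximation scheme unless P = NP.

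## 1. Introduction

Images, videos and multi-relational networks are naturally stored as tensors, and are often close to having low rank (Kolda & Bader, 2009). A standard way to exploit this is the overlapped nuclear norm, which adds up the nuclear norms of the unfoldings (Tomioka et al., 2010; Gandy et al., 2011).

The nuclear norm also shrinks the large singular values, which carry the signal. Concave penalties such as capped-$\ell_1$ (Zhang, 2010) and the log-sum penalty (LSP) (Candès et al., 2008) reduce this bias. Yao, Kwok and Han (2019) combined them with the overlapped structure, and obtained the tensor completion algorithm NORT.

However, the combination loses the main computational advantage of these penalties. For a matrix, one SVD solves the nonconvex proximal step globally (Lu et al., 2016). For a tensor, the unfoldings share the same entries and no such formula is known. NORT therefore averages the proximal steps of the individual modes, and converges to critical points of a surrogate objective. This leaves open how close an efficient algorithm can get to the global minimum, even when every entry is observed.

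In this paper, we show that the answer is the factor $e/(e-1)$. It can be approached for all orders, dimensions, data and concave penalties (Theorem 3.5), and beating it is Unique-Games-hard (Theorem 4.1). The main ingredients are:

(i) a shrinkage rule under which the energy removed from the tensor pays for the penalty that remains;

(ii) a proof that the total removed energy never exceeds the global minimum; and

(iii) a family of nearly dependent subspaces on which this accounting is tight.

**Notation.** Tensors are written in calligraphic letters. For an $M$-order tensor $\mathcal X\in\mathbb R^{I_1\times\dots\times I_M}$, $\mathcal X_{\langle d\rangle}$ is its mode-$d$ unfolding, and $A^{\langle d\rangle}$ folds a matrix back. The tensor $\mathcal X\times_dC$ has mode-$d$ unfolding $C\mathcal X_{\langle d\rangle}$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\sigma_i$ for singular values. A *contraction* is a square matrix $C$ with $\|C\|_2\le1$. Projections are orthogonal. All proofs are in the appendices.

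## 2. Related Works

### 2.1. Nonconvex Low-Rank Regularization

Let $\mathcal O$ be observed on a set $\Omega$, and let $D\le M$ modes be regularized. Yao et al. (2019) minimize
$$F(\mathcal X)=\frac12\|P_\Omega(\mathcal X-\mathcal O)\|^2+\sum_{d=1}^D\frac{\lambda_d}{D}\sum_i\kappa\big(\sigma_i(\mathcal X_{\langle d\rangle})\big).\tag{1}$$
After absorbing constants into $\kappa_d=2\lambda_d\kappa/(\tau D)$, a proximal step with stepsize $1/\tau$ minimizes
$$J(\mathcal X)=\|\mathcal X-\mathcal Z\|^2+\sum_{d=1}^D\phi_d(\mathcal X_{\langle d\rangle}),\qquad \phi_d(A)=\sum_i\kappa_d(\sigma_i(A)).\tag{2}$$
We write $J^{\min}$ for its global minimum. Problem (2) is also problem (1) itself when all entries are observed.

**Assumption 1.** Each $\kappa_d:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\kappa_d(0)=0$.

A jump at zero is allowed. Examples are capped-$\ell_1$, $\lambda\min(\sigma,\theta)$; LSP, $\lambda\log(1+\sigma/\theta)$; SCAD; MCP; $\lambda\sigma^p$ with $0<p\le1$; and the rank penalty $\lambda\mathbf 1[\sigma>0]$.

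The proximal average (PA) (Bauschke et al., 2008; Yu, 2013), as used in NORT, replaces the minimizer of (2) by
$$\frac1D\sum_{d=1}^D\Big[\arg\min_A\ \|A-\mathcal Z_{\langle d\rangle}\|^2+D\phi_d(A)\Big]^{\langle d\rangle}.\tag{3}$$
For Lipschitz penalties, the resulting error is bounded additively and decreases with the stepsize (Yao et al., 2019). Yao et al. (2022) also bound the statistical error of critical points under restricted strong convexity. Neither result bounds the ratio to the global minimum, and for (3) no such bound exists.

**Proposition 2.1.** *For every $n\ge4$, there is an $n\times n\times n$ instance of (2), with $D=2$ and a capped-$\ell_1$ penalty, on which (3) has objective at least $(n/4)J^{\min}$.*

### 2.2. Low-Rank Tensor Approximation

With prescribed ranks instead of penalties, the HOSVD and its sequential variant approximate the best squared error within a factor $D$ (De Lathauwer et al., 2000; Vannieuwenhoven et al., 2012). This is tight for these algorithms (Fahrbach & Ghadiri, 2025), and Amsel et al. (2026) ask whether other algorithms can do better. Mahankali et al. (2022) obtain the factor $1+\varepsilon$ using either ranks that grow with the order or time exponential in the rank.

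The closest work is that of Cedillo Vayson de Pradenne & Cotler (2026). In one sweep along a tensor train, they subtract a common amount from the squared singular values, as in Frequent Directions (Liberty, 2013). With output rank $k$, the squared error is within a factor $(k+1)/(k+1-r)$ of the best rank-$r$ error, independently of the order. They also extend the compression to trees.

For the rank penalty, one sweep of our algorithm is this shrinkage with a fixed level, and our factor 2 for that special case is close to their analysis. The treatment of general concave penalties, the ratio $e/(e-1)$ and the matching hardness are, to our knowledge, new.

## 3. Globally Approximate Proximal Steps

### 3.1. Shrinkage Sweeps

#### 3.1.1. The Shrinkage Rule

For a penalty $\kappa$ and a step $h>0$, replace each singular value $y$ by
$$\hat y=\inf\{\xi>0:\ \xi^2+h\kappa(\xi)\ge y^2\}.\tag{4}$$
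For the rank penalty, $\hat y=\sqrt{(y^2-h\lambda)_+}$. For capped-$\ell_1$, $\hat y$ is the larger of $\sqrt{(y^2-h\lambda\theta)_+}$ and $\sqrt{y^2+h^2\lambda^2/4}-h\lambda/2$.

Clearly $\hat y\le y$. As $\kappa$ is continuous on $(0,\infty)$, we have $\hat y^2+h\kappa(\hat y)=y^2$ whenever $\hat y>0$. If $\hat y=0$, then $y^2\le h\kappa(0^+)$. In both cases,
$$h\kappa(\hat y)\ \le\ y^2-\hat y^2\ \le\ h\kappa(\xi)\qquad\text{for all }\xi>\hat y.\tag{5}$$

#### 3.1.2. The Procedure

We apply (4) to the modes in turn, repeat with a small step, and keep the best candidate.

> **Algorithm 1** (Shrinkage sweeps).
>
> 1. Set $h=1/T$, $\mathcal Y=\mathcal Z$, $L_0=0$, and $C_d=I$ for $d=1,\dots,D$.
> 2. For $t=1,\dots,T$:
>    - For $d=1,\dots,D$:
>      - Compute the thin SVD $\mathcal Y_{\langle d\rangle}=U\operatorname{Diag}(y_i)V^\top$, with all $y_i>0$.
>      - Set $S=U\operatorname{Diag}(\hat y_i/y_i)U^\top$, using (4) with $\kappa_d$.
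>      - Update $\mathcal Y\leftarrow\mathcal Y\times_dS$ and $C_d\leftarrow SC_d$.
>    - Set $L_t=\|\mathcal Z\|^2-\|\mathcal Y\|^2$.
>    - Set $\mathcal X_t=\mathcal Z\times_1(C_1^\top C_1)^{1/2}\times_2\cdots\times_D(C_D^\top C_D)^{1/2}$.
> 3. Output $L_T$ and the candidate $\hat{\mathcal X}\in\{\mathcal X_1,\dots,\mathcal X_T\}$ with the smallest $J$.

The square roots undo the rotation that accumulates in the products $C_d$.

#### 3.1.3. Complexities

We treat SVDs and the scalar equation (4) as exact operations. Let $I_\times=\prod_{d\le M}I_d$ and $I_+=\sum_{d\le D}I_d$. A sweep takes $O(I_\times I_++\sum_{d\le D}I_d^3)$ time, which is comparable to a direct evaluation of (3).

Only the Gram matrix $\mathcal Y_{\langle d\rangle}\mathcal Y_{\langle d\rangle}^\top$ is needed to form $S$. If $\mathcal Z$ has $s$ nonzero entries, it can be computed from the $C_j$ in $O(s^2M+I_d^3)$ time by summing over pairs of entries. The algorithm then runs in time polynomial in $s$, $M$, $I_+$ and $T$, with its output stored implicitly.

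### 3.2. Approximation Analysis

#### 3.2.1. A Certified Lower Bound

We first consider a single matrix, with $\phi=\sum_i\kappa(\sigma_i)$. For scalars, concavity gives $x\kappa(a)/a\le\kappa(x)$ when $0\le x\le a$. The following is a matrix version.

**Lemma 3.1.** *Let $A=U\operatorname{Diag}(a_i)V^\top$ be a thin SVD with $a_i>0$. Let $G=U\operatorname{Diag}(g_i)V^\top$ with $0\le g_i\le\kappa(a_i)/a_i$. If $BB^\top\preceq AA^\top$, then $\langle B,G\rangle\le\phi(B)$.*

A competing solution need not satisfy $BB^\top\preceq AA^\top$. We therefore let it follow the data, by projecting the data onto the set of its contractions.

**Proposition 3.2.** *Let $\hat A$ be obtained by applying (4) to the singular values of $A$. For every matrix $B$ of the same size, there is a contraction $C$ such that*
$$\|\hat A-CB\|^2+\big(\|A\|^2-\|\hat A\|^2\big)\ \le\ \|A-B\|^2+h\phi(B).$$

A contraction in one mode does not increase the penalty in any mode. Hence, these inequalities telescope, in the style of the local-ratio method (Bar-Yehuda & Even, 1985).

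**Proposition 3.3.** *$L_T\le J^{\min}$.*

#### 3.2.2. Choosing the Stopping Time

The error of a candidate is bounded by the energy removed so far. Its penalty is bounded by the current rate of removal.

**Proposition 3.4.** *$J(\mathcal X_t)\le L_t+T(L_t-L_{t-1})$ for $t=1,\dots,T$.*

The two terms cannot both be large at every $t$. Balancing them, as in the ski-rental problem (Karlin et al., 1994), gives our first main result.

**Theorem 3.5.** *Under Assumption 1, for every tensor $\mathcal Z$ and every $T\ge1$,*
$$L_T\ \le\ J^{\min}\ \le\ J(\hat{\mathcal X})\ \le\ \alpha_TL_T,\qquad \alpha_T=\frac1{1-(1+1/T)^{-T}}\le\Big(1+\frac1T\Big)\frac e{e-1}.$$

For example, $\alpha_1=2$, $\alpha_2=1.8$ and $\alpha_{10}<1.63$. The bound $L_T$ can also be used to certify the output of any other solver for (2).

### 3.3. Use in Tensor Completion

Let $\mathcal V$ be the current iterate for (1), and let $\bar\Omega$ be the set of missing entries. Take $\tau=1$ and $\mathcal Z=\mathcal V-P_\Omega(\mathcal V-\mathcal O)$. Then $J(\mathcal X)=2F(\mathcal X)+\|P_{\bar\Omega}(\mathcal X-\mathcal V)\|^2$, which gives the following.

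**Corollary 3.6.** *$F(\hat{\mathcal X})\le\alpha_T\min_{\mathcal X}\big\{F(\mathcal X)+\frac12\|P_{\bar\Omega}(\mathcal X-\mathcal V)\|^2\big\}$. In particular, $F(\hat{\mathcal X})\le\alpha_T\min F$ when all entries are observed.*

**Remark 3.1.** With missing entries, this is a global guarantee for each proximal subproblem. It does not assert that the outer iteration reaches the global minimum of $F$.

## 4. Hardness of Approximation

In this section, the input is a dense rational tensor. The $D$ regularized modes share one penalty, whose parameters are part of the input.

### 4.1. Large $D$

A unique game consists of a biregular bipartite graph $(V,V',E)$ and, for each edge, a permutation $\pi_{uv}$ of $[k]$, where $u\in V'$ and $v\in V$. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(u))=\ell(v)$. The Unique Games hypothesis (Khot, 2002) states that for every $\zeta>0$ there is a $k$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$. A problem is *Unique-Games-hard* if it is NP-hard under this hypothesis.

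**Theorem 4.1.** *For every $\varepsilon>0$, there is a constant $D$ such that approximating $J^{\min}$ within $e/(e-1)-\varepsilon$ is Unique-Games-hard for tensors of order $D+1$. This holds for each of the rank, capped-$\ell_1$ and LSP penalties.*

The reduction first turns the choice of $D$ subspaces into the choice of one.

**Lemma 4.2.** *Let $A_1,\dots,A_m\succeq0$ be $s\times s$ matrices of trace at most $D$, and let $w_1,\dots,w_m\ge0$. There is an explicit tensor of order $D+1$, with $m(s+1)^{2D}$ entries, for which the rank penalty with $\lambda=1/D$ satisfies*
$$J^{\min}\ge\min_{0\preceq Q\preceq I}\Big\{\operatorname{tr}(I-Q)+\sum_\nu w_\nu\big(1-e^{-\langle A_\nu,Q\rangle}\big)\Big\},\tag{6}$$
$$J^{\min}\le1+\operatorname{tr}(I-Q)+\sum_\nu w_\nu\min\{1,\langle A_\nu,Q\rangle\}\quad\text{for every projection }Q.\tag{7}$$

Next, fix integers $1\le a<b$. Put $r=b!$, $n=r/a$, and $n_t=r/t$ for each *level* $t\in\{a,\dots,b\}$. For $x\in\mathbb Z_n$, define the window $W_t(x)=\{x,x+1,\dots,x+n_t-1\}$. It covers a fraction $a/t$ of $\mathbb Z_n$.

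**Lemma 4.3.** *For every $\omega>0$, there are integer matrices $G_{t,j}\in\mathbb R^{q\times t}$ ($a\le t\le b$, $j\in\mathbb Z_n$) and projections $Q_x$ ($x\in\mathbb Z_n$) on a common space $\mathbb R^q$ such that:*

*(i) the $q\times tn$ matrix $G_t=[G_{t,j}]_{j\in\mathbb Z_n}$ satisfies $G_t^\top G_t\succeq I$;*

*(ii) $\operatorname{tr}(I-Q_x)\le r$, and $\|Q_xG_{t,j}\|^2\le\omega$ for all $t$ and all $j\in W_t(x)$.*

Thus, capturing all of level $t$ takes $tn$ dimensions. Yet a single subspace of dimension $an$ nearly captures a fraction $a/t$ of *every* level at once. This would be impossible with $\omega=0$.

Roughly, the reduction weights the levels so that capturing whole levels always costs $bn$. A hidden labeling allows the windows to be used, at cost $bn-an\sum_{t=a+1}^b1/t$. For $b\approx ea$, the ratio of these costs tends to $e/(e-1)$.

The nested levels resemble the triangular instance for online matching (Karp et al., 1990). The matrices are modeled on knot insertion for B-splines (Boehm, 1980). The labeling is hidden using the subcube test of Bansal & Khot (2009).

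### 4.2. Third-Order Tensors

The last result needs no unproved hypothesis beyond P $\ne$ NP. It concerns the setting $M=3$, $D=2$ that Yao et al. (2019) use for color images.

**Theorem 4.4.** *There is a constant $c>1$ such that approximating $J^{\min}$ within $c$ is NP-hard for $M=3$ and $D=2$. This holds for each of the rank, capped-$\ell_1$ and LSP penalties.*

## 5. Conclusion

The proximal step of a nonconvex overlapped regularizer can be approximated globally within $e/(e-1)+\varepsilon$ using $O(1/\varepsilon)$ SVD sweeps. Under the Unique Games hypothesis, no smaller constant holds for all orders. The best ratio for a fixed $D\ge2$ remains open. The results do not cover the truncated nuclear norm, whose penalty depends on the index of a singular value, and they do not match the per-iteration cost of NORT.

## A. Proofs for Sections 2 and 3

We repeatedly use the following fact. Multiplying a tensor by a contraction in one mode multiplies each unfolding, on the left or on the right, by a contraction. Hence, no singular value of any unfolding increases, and neither does any $\phi_d$.

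### A.1. Proposition 2.1

Let $\mathcal Z=\frac2{\sqrt n}\sum_{i=1}^ne_1\circ e_i\circ e_i$ and $\kappa_1=\kappa_2=\min(\sqrt n\,\sigma,1)$. The first unfolding has one nonzero singular value, equal to $2$. The second has $n$, all equal to $2/\sqrt n$.

The steps in (3) act on each singular value $y$ by minimizing $(x-y)^2+2\min(\sqrt n\,x,1)$ over $x\ge0$ (Lu et al., 2016). For $1/\sqrt n\le y\le\sqrt n$, this function is nondecreasing on $[0,1/\sqrt n]$. Its minimum is therefore $y^2$ at $x=0$ or $2$ at $x=y$.

So the first step returns $\mathcal Z$ and the second returns $0$. Their average $\mathcal Z/2$ has mode-2 penalty $n$, while $J^{\min}\le J(0)=4$. ∎

### A.2. Lemma 3.1

Let $(\sigma,p,q)$ be a singular triple of $B$ with $\sigma>0$, so that $Bq=\sigma p$. By Assumption 1, there are $\alpha,\beta\ge0$ such that $\kappa(\xi)\le\alpha+\beta\xi$ for all $\xi\ge0$, with equality at $\xi=\sigma$. Thus $g_i\le\alpha/a_i+\beta$.

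Write $G=G_1+G_2$, where $G_2=U\operatorname{Diag}(\min(g_i,\beta))V^\top$. Then $\|G_2\|_2\le\beta$ and $\|A^\top G_1\|_2\le\alpha$. Since $G_1^\top BB^\top G_1\preceq G_1^\top AA^\top G_1$, we also have $\|B^\top G_1\|_2\le\alpha$. Therefore,
$$\sigma p^\top Gq=q^\top B^\top G_1q+\sigma p^\top G_2q\le\alpha+\beta\sigma=\kappa(\sigma).$$
Summing over an SVD of $B$ gives the claim. ∎

### A.3. Proposition 3.2

The set $\mathcal K=\{CB:\|C\|_2\le1\}$ is compact and convex. Let $\Pi$ be the nearest-point map onto $\mathcal K$, and define
$$H(X)=\|X\|^2-\operatorname{dist}(X,\mathcal K)^2.$$
Then $H$ is continuously differentiable, with $\nabla H(X)=2\Pi(X)$.

Fix $X$ and let $B'=\Pi(X)$. For each unit vector $p$, the matrix $(I-pp^\top)B'$ lies in $\mathcal K$. The optimality condition for $B'$ gives $\langle X-B',pp^\top B'\rangle\ge0$. By Cauchy–Schwarz, $\|p^\top B'\|\le\|p^\top X\|$. Hence,
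$$\Pi(X)\Pi(X)^\top\preceq XX^\top,\qquad\phi(\Pi(X))\le\phi(B).\tag{8}$$

Let $A=U\operatorname{Diag}(y_i)V^\top$ with $y_i>0$, and put $m_i=y_i^2-\hat y_i^2$. Join $A$ to $\hat A$ by the path
$$A(u)=U\operatorname{Diag}(a_i(u))V^\top,\qquad a_i(u)=\sqrt{y_i^2-um_i},\qquad0\le u\le1.$$
For $u<1$, all $a_i(u)$ are positive and
$$-2A'(u)=U\operatorname{Diag}\big(m_i/a_i(u)\big)V^\top.$$
Moreover, $m_i\le h\kappa(a_i(u))$. This is trivial if $m_i=0$. Otherwise $a_i(u)>\hat y_i$, and it follows from (5).

Applying Lemma 3.1 to the penalty $h\kappa$ and using (8),
$$-\frac{d}{du}H(A(u))=\big\langle\Pi(A(u)),-2A'(u)\big\rangle\le h\phi(B).$$
Integrating, and using continuity at $u=1$, we get $H(A)-H(\hat A)\le h\phi(B)$.

Since $B\in\mathcal K$, we have $H(A)\ge\|A\|^2-\|A-B\|^2$. Writing $\Pi(\hat A)=CB$, we have $H(\hat A)=\|\hat A\|^2-\|\hat A-CB\|^2$. Substituting these proves the claim. ∎

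### A.4. Proposition 3.3

Fix any tensor $\mathcal X$. We run an auxiliary tensor $\mathcal B$ alongside $\mathcal Y$, starting from $\mathcal B=\mathcal X$. At a step in mode $d$, apply Proposition 3.2 to $\mathcal Y_{\langle d\rangle}$ and $\mathcal B_{\langle d\rangle}$, and replace $\mathcal B$ by $\mathcal B\times_dC$.

Throughout, $\phi_d(\mathcal B_{\langle d\rangle})\le\phi_d(\mathcal X_{\langle d\rangle})$ for every $d$. So a step in mode $d$ increases the quantity
$$\|\mathcal Y-\mathcal B\|^2+\|\mathcal Z\|^2-\|\mathcal Y\|^2$$
by at most $h\phi_d(\mathcal X_{\langle d\rangle})$. This quantity starts at $\|\mathcal Z-\mathcal X\|^2$ and ends at a value of at least $L_T$. Each mode is visited $T=1/h$ times, so $L_T\le J(\mathcal X)$. ∎

### A.5. Proposition 3.4

Let $\mathcal Y_t$ be the value of $\mathcal Y$ after sweep $t$. By (5), the step in mode $d$ of that sweep removes energy at least $h$ times the mode-$d$ penalty just after the step. The later steps do not increase this penalty. Hence,
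$$L_t-L_{t-1}\ge h\sum_d\phi_d\big((\mathcal Y_t)_{\langle d\rangle}\big).$$

Take polar decompositions $C_d=O_dH_d$, with $O_d$ orthogonal and $H_d=(C_d^\top C_d)^{1/2}$. Then $\mathcal Y_t=\mathcal X_t\times_1O_1\cdots\times_DO_D$. So $\mathcal X_t$ and $\mathcal Y_t$ have the same norm and the same penalties.

As a vector, $\mathcal X_t=H\mathcal Z$, where $H$ is the Kronecker product of the $H_d$ and of identities on the remaining modes. Since $0\preceq H\preceq I$, we have $(I-H)^2\preceq I-H^2$. Thus $\|\mathcal Z-\mathcal X_t\|^2\le\|\mathcal Z\|^2-\|\mathcal X_t\|^2=L_t$. Adding the two bounds proves the claim. ∎

### A.6. Theorem 3.5

Let $c=J(\hat{\mathcal X})$. Proposition 3.4 gives $c\le(T+1)L_t-TL_{t-1}$ for every $t$, that is,
$$c-L_t\le\frac T{T+1}(c-L_{t-1}).$$
As $L_0=0$, we obtain $L_T\ge c\,\big(1-(1+1/T)^{-T}\big)$. Proposition 3.3 gives $L_T\le J^{\min}$.

Finally, $T\ln(1+1/T)\ge T/(T+1)$, and $1-e^{-x}\ge x(1-e^{-1})$ on $[0,1]$. These give the bound on $\alpha_T$. ∎

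## B. Proofs for Section 4

### B.1. Reduction to the Rank Penalty

Let $J_0$ be (2) with the rank penalty of weight $\lambda$ in each regularized mode. Write $\mathcal Z\times P$ for $\mathcal Z\times_1P_1\cdots\times_DP_D$. Then
$$J_0^{\min}=\min_{P_1,\dots,P_D\text{ projections}}\Big\{\|\mathcal Z\|^2-\|\mathcal Z\times P\|^2+\lambda\sum_d\operatorname{tr}P_d\Big\}.\tag{9}$$
Indeed, if $P_d$ projects onto the column space of $\mathcal X_{\langle d\rangle}$, then $\|\mathcal Z-\mathcal X\|\ge\|\mathcal Z-\mathcal Z\times P\|$. Conversely, $\mathcal Z\times P$ has mode-$d$ rank at most $\operatorname{tr}P_d$.

It suffices to prove both hardness theorems for $J_0$. To see this, fix a small $\eta>0$ and a rational $0<\sigma_0\le\eta/\sqrt{I_+}$. Take either
$$\kappa(\sigma)=\lambda\min(\sigma/\sigma_0,1)\qquad\text{or}\qquad\kappa(\sigma)=\frac\lambda N\log_2(1+2^N\sigma),$$
where $N\ge\eta^{-1}\log_2\big((1+\|\mathcal Z\|)/\sigma_0\big)$ is an integer. In both cases, $\kappa\le(1+\eta)\lambda$ on $[0,\|\mathcal Z\|]$ and $\kappa\ge(1-\eta)\lambda$ on $[\sigma_0,\infty)$.

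Evaluating $J$ at a minimizer $\mathcal Z\times P$ from (9) gives $J^{\min}\le(1+\eta)J_0^{\min}$.

For the other direction, take any $\mathcal X$. Let $P_d$ project onto the left singular vectors of $\mathcal X_{\langle d\rangle}$ whose singular values are at least $\sigma_0$. Then
$$\|\mathcal X-\mathcal X\times P\|^2\le\sum_d\|\mathcal X-\mathcal X\times_dP_d\|^2\le\eta^2,$$
so $\sqrt{J_0(\mathcal X\times P)}\le\sqrt{J(\mathcal X)/(1-\eta)}+\eta$. Together,
$$|J^{\min}-J_0^{\min}|\le2\eta\,(1+J_0^{\min}).$$

Also, $\sqrt{J_0^{\min}}$ is a 1-Lipschitz function of $\mathcal Z$. The entries of the tensors below can therefore be rounded to polynomially many bits. For small $\eta$, neither change closes the gaps that we establish.

### B.2. Lemma 4.2

Let $\rho_\nu$ be the block-diagonal matrix with blocks $A_\nu/D$ and $1-\operatorname{tr}(A_\nu)/D$. It is positive semidefinite, has size $s+1$, and has trace one. Index the last mode by tuples $(\nu,j_1,\dots,j_D)$, and set
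$$\mathcal Z_{i_1,\dots,i_D,(\nu,j_1,\dots,j_D)}=\sqrt{w_\nu}\prod_{d=1}^D(\rho_\nu^{1/2})_{i_dj_d}.$$
Then $\|\mathcal Z\|^2=\sum_\nu w_\nu$ and $\|\mathcal Z\times P\|^2=\sum_\nu w_\nu\prod_d\langle\rho_\nu,P_d\rangle$.

Given projections $P_d$, let $Q_d$ be the leading $s\times s$ block of $I-P_d$, and let $Q=\frac1D\sum_dQ_d$. We have $\frac1D\sum_d\operatorname{tr}P_d\ge\operatorname{tr}(I-Q)$ and
$$\prod_d\langle\rho_\nu,P_d\rangle\le\prod_d\Big(1-\frac{\langle A_\nu,Q_d\rangle}D\Big)\le e^{-\langle A_\nu,Q\rangle}.$$
With (9), this gives (6).

For (7), take $P_d=(I-Q)\oplus1$ in every mode, and use $1-(1-x/D)^D\le\min\{1,x\}$ for $0\le x\le D$. ∎

### B.3. Lemma 4.3

For $a\le t<b$, we construct a $tn\times(t+1)n$ matrix $R_t$. Its rows come in groups of $t$, indexed by $j\in\mathbb Z_n$. Its columns come in groups of $t+1$, indexed by $j'\in\mathbb Z_n$. An entry is a free variable if
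$$j-j'\in\{0,\dots,n_t-n_{t+1}\}\pmod n,$$
and is zero otherwise. Thus, a column with $j'\in W_{t+1}(x)$ is supported on rows with $j\in W_t(x)$.

Let $R_t[x]$ be the $r\times r$ submatrix on these rows and columns, listed in window order. For $0\le l<r$, its $l$th diagonal entry has
$$j-j'=\lfloor l/t\rfloor-\lfloor l/(t+1)\rfloor\ge0.$$
With $l'=r-1-l$, this difference also equals
$$n_t-n_{t+1}-\big(\lfloor l'/t\rfloor-\lfloor l'/(t+1)\rfloor\big)\le n_t-n_{t+1}.$$
So all diagonal entries are free, and $\det R_t[x]$ is a nonzero polynomial. Choose integer values at which all these finitely many determinants are nonzero.

Let $q=n\sum_{t=a}^bt$. Split the $q\times q$ identity into column blocks $E_t$ of width $tn$. For a large integer $\beta$, define
$$G_a=E_a,\qquad G_{t+1}=\beta G_tR_t+E_{t+1}.$$
Then $E_t^\top G_t=I$, which gives (i).

Let $G_t[x]$ and $E_t[x]$ consist of the $r$ columns with $j\in W_t(x)$. By the support property,
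$$G_{t+1}[x]=\beta G_t[x]R_t[x]+E_{t+1}[x].$$
Let $Q_x$ project onto the orthogonal complement of the range of $G_b[x]$, so that $\operatorname{tr}(I-Q_x)\le r$. The numbers $e_t=\|Q_xG_t[x]\|$ satisfy $e_b=0$ and
$$e_t\le\beta^{-1}(e_{t+1}+\sqrt r)\,\|R_t[x]^{-1}\|_2.$$
For large $\beta$, every $e_t^2$ is at most $\omega$. This gives (ii). ∎

We will need one consequence of (i). For every $0\preceq Q\preceq I$,
$$\frac1n\sum_{j}\min\{1,\langle G_{t,j}G_{t,j}^\top,Q\rangle\}\ \ge\ 1-\frac{\operatorname{tr}(I-Q)}{tn}.\tag{10}$$
To prove it, let $\mathcal J$ be the set of $j$ whose inner product is below $1$. By (i), $\sum_{j\in\mathcal J}G_{t,j}G_{t,j}^\top$ dominates a projection of rank $t|\mathcal J|$. These inner products therefore sum to at least $t|\mathcal J|-\operatorname{tr}(I-Q)$. Their sum is nonnegative, so it is also at least $|\mathcal J|-\operatorname{tr}(I-Q)/t$. Each remaining $j$ contributes $1$, which proves (10).

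### B.4. Theorem 4.1

For $f:\mathbb Z_n^k\to[0,1]$ under the uniform measure, let $\operatorname{Inf}_i(f)=\mathbb E\operatorname{Var}_{z_i}f$. Let $\mathsf T_\gamma f(z)$ be the mean of $f$ after each coordinate of $z$ is resampled independently with probability $\gamma$. Influences are convex in $f$ and are at most $1$. The Efron–Stein decomposition gives the standard bound $\sum_i\operatorname{Inf}_i(\mathsf T_\gamma f)\le1/\gamma$.

We use the following form of the "It Ain't Over Till It's Over" theorem.

**Theorem B.1** (Mossel et al., 2010, Theorem 4.9). *For all $n\ge2$ and $\eta\in(0,1)$, there are $\delta,\iota>0$ such that the following holds for every $k$. Let $f:\mathbb Z_n^k\to[0,1]$ have mean at least $\eta$ and all influences at most $\iota$. Let $z$ be uniform, and let $S\subseteq[k]$ contain each coordinate independently with probability $\eta$. Then, with probability at least $1-\eta$, the average of $f$ over $\{z':z'_i=z_i\text{ for all }i\notin S\}$ is at least $\delta$.*

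**Parameters.** Fix a small rational $\eta>0$. Make the following choices in order.

1. Choose $a$ so large that $b=\lceil ea\rceil$ satisfies $b\ge1/\eta$ and $\frac ab\sum_{t=a+1}^b\frac1t\ge\frac1e-\eta$. This determines $r$ and $n$.
2. Take $\delta,\iota$ from Theorem B.1, and set $\Lambda=\lceil\delta^{-1}\ln(1/\eta)\rceil$.
3. Apply Lemma 4.3 with $\omega=\eta/(3\Lambda)$, and let $K=\max_{t,j}\|G_{t,j}\|^2$.
4. Set $D=\Lambda K$ and $\gamma=\eta/(3\Lambda K)$.
5. Choose $0<\zeta<\min\{\gamma,\ \eta\gamma\iota^2/(4b)\}$, and take the corresponding alphabet size $k$.

All of these are constants that depend only on $\eta$. Define level weights $c_a=an$ and $c_t=n$ for $t>a$. Note that $\sum_{t'=a}^tc_{t'}=tn$.

**Construction.** Take a unique game. Create one copy of $\mathbb R^q$, called a block, for each pair $(u,y)\in V'\times\mathbb Z_n^k$. There are $B=|V'|n^k$ blocks, and we work in their direct sum.

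Let $H_{t,u,z,j}$ be the matrix that equals $G_{t,j}G_{t,j}^\top$ on block $(u,z-j\mathbf 1)$ and is zero elsewhere. Write $(z\circ\pi)_i=z_{\pi(i)}$.

The indices in Lemma 4.2 are $\nu=(t,v,z,S)$. Their weights are
$$w_\nu=B\,c_t\Pr(v,z,S),$$
where $v\in V$ is uniform and $(z,S)$ is drawn independently as in Theorem B.1. Given $\nu$, sample the following:

- a uniform neighbor $u$ of $v$, and a uniform $j\in\mathbb Z_n$;
- a point $z'$, obtained from $z$ by resampling the coordinates in $S$;
- a point $z''$, obtained from $z'$ by resampling each coordinate with probability $\gamma$.

Set
$$A_\nu=\Lambda\,\mathbb E\,H_{t,u,z''\circ\pi_{uv},j}.$$
Its trace is at most $\Lambda K=D$. Lemma 4.2 therefore produces a tensor of constant order and polynomial size, which is computable in polynomial time.

**Completeness.** Suppose that $\ell$ satisfies a fraction $1-\zeta$ of the edges. Let $\zeta_v$ be the fraction of violated edges at $v$. Let $Q$ be block diagonal, equal on block $(u,y)$ to $Q_x$ with $x=-y_{\ell(u)}$. Then $\operatorname{tr}(I-Q)\le Ban$.

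Suppose that $z_{\ell(u)}\in\{0,\dots,n_t-1\}$. Block $(u,z-j\mathbf 1)$ uses $x=j-z_{\ell(u)}$, so $j\in W_t(x)$. By Lemma 4.3(ii), $\langle H_{t,u,z,j},Q\rangle\le\omega$. In all other cases, this inner product is at most $K$.

Call $\nu$ *aligned* if $\ell(v)\notin S$ and $z_{\ell(v)}\in\{0,\dots,n_t-1\}$. For each $t$ and $v$, this has probability $(1-\eta)a/t$. For an aligned $\nu$, we have $(z''\circ\pi_{uv})_{\ell(u)}=z_{\ell(v)}$ except with probability at most $\gamma+\zeta_v$. Hence,
$$\langle A_\nu,Q\rangle\le\Lambda\big(\omega+K(\gamma+\zeta_v)\big).$$
The mean of the right side over $v$ is at most $\eta$. So, at each level $t$,
$$\mathbb E\min\{1,\langle A_\nu,Q\rangle\}\le1-a/t+2\eta.$$
By (7) and the choice of $a$,
$$J_0^{\min}\le1+Bn\Big(b-a\sum_{t=a+1}^b\frac1t+2\eta b\Big)\le Bnb\Big(1-\frac1e+4\eta\Big).\tag{11}$$

**Soundness.** Suppose that the game has value at most $\zeta$. Take any $0\preceq Q\preceq I$, and let $Q_{u,y}$ be its diagonal blocks. Define
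$$\rho_u=\mathbb E_y\operatorname{tr}(I-Q_{u,y}),\qquad\rho_v=\mathbb E_{u\sim v}\,\rho_u.$$
By biregularity, $\operatorname{tr}(I-Q)=B\,\mathbb E_v\rho_v$. Define also the $[0,1]$-valued functions
$$f_{t,u}(z)=\mathbb E_j\min\{1,\langle H_{t,u,z,j},Q\rangle\},\qquad g_{t,u}=\mathsf T_\gamma f_{t,u},\qquad g_{t,v}(z)=\mathbb E_{u\sim v}\,g_{t,u}(z\circ\pi_{uv}).$$
If $(z,j)$ is uniform, then so is $(z-j\mathbf 1,j)$. Thus (10) and the definition of $A_\nu$ give
$$\mathbb E\,g_{t,v}\ge1-\frac{\rho_v}{tn},\qquad\langle A_\nu,Q\rangle\ge\Lambda\,\mathbb E\big[g_{t,v}(z')\mid z,S\big].\tag{12}$$

Call $v$ *good* if all influences of all the functions $g_{t,v}$ are at most $\iota$. We claim that at least a fraction $1-\eta$ of the vertices $v$ are good.

Suppose otherwise. Label each bad $v$ by a coordinate $i$ with $\operatorname{Inf}_i(g_{t,v})>\iota$ for some $t$. By convexity, at least a fraction $\iota/2$ of its neighbors $u$ have $\operatorname{Inf}_{\pi_{uv}^{-1}(i)}(g_{t,u})\ge\iota/2$. Each $u$ has at most $2b/(\gamma\iota)$ coordinates whose influence is at least $\iota/2$ at some level. Label $u$ by one of these at random, or arbitrarily if there is none. The expected fraction of satisfied edges is at least $\eta\gamma\iota^2/(4b)>\zeta$, a contradiction.

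Now fix a good $v$. If $\rho_v\le(1-\eta)tn$, then (12) and Theorem B.1 give
$$\mathbb E_{z,S}\big(1-e^{-\langle A_\nu,Q\rangle}\big)\ge(1-\eta)(1-e^{-\Lambda\delta})\ge(1-\eta)^2.$$
The other levels form an initial segment of $\{a,\dots,b\}$, whose total weight is at most $\rho_v/(1-\eta)$. Therefore,
$$\rho_v+\sum_tc_t\,\mathbb E_{z,S}\big(1-e^{-\langle A_\nu,Q\rangle}\big)\ \ge\ \rho_v+(1-\eta)^2\Big(bn-\frac{\rho_v}{1-\eta}\Big)\ \ge\ (1-\eta)^2bn.$$
For a bad $v$, the left side is nonnegative. Averaging over $v$ and using (6),
$$J_0^{\min}\ge(1-\eta)^3Bnb.\tag{13}$$

The ratio of (13) to (11) tends to $e/(e-1)$ as $\eta\to0$. Together with Section B.1, this proves the theorem. ∎

### B.5. Theorem 4.4

**A two-state gadget.** Let $u_\pm=(4/5,\pm3/5)$. For $2\times2$ matrices $0\preceq P,P'\preceq I$, define
$$m(P)=(u_+^\top Pu_+,\ u_-^\top Pu_-),\qquad\psi(P,P')=\langle m(P),m(P')\rangle-\tfrac12(\operatorname{tr}P+\operatorname{tr}P').$$
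We first find the maximizers of $\psi$.

If $P$ projects onto $(\cos\varphi,\sin\varphi)$, the two entries of $m(P)$ are
$$\tfrac12\big(1+\tfrac7{25}\cos2\varphi\pm\tfrac{24}{25}\sin2\varphi\big).$$
So $\|m(P)\|^2$ is a strictly concave quadratic in $\cos2\varphi$, maximized at $\cos2\varphi=175/527$. There are exactly two maximizing rank-one projections $P_\pm$. They satisfy $m(P_+)=(p,p')$ and $m(P_-)=(p',p)$ with $p\ne p'$. Comparing with $P=u_+u_+^\top$ shows that $\psi^*:=p^2+p'^2-1>0$.

By Cauchy–Schwarz, a pair of rank-one projections has $\psi\le\psi^*$, with equality only at $(P_+,P_+)$ and $(P_-,P_-)$. Every other pair of projections has $\psi\le0$. This is immediate if one of them is $0$ or both are $I$. For $I$ and a rank-one projection, $\psi\le1+\frac7{25}-\frac32<0$.

Each admissible matrix is a convex combination of projections, and $\psi$ is affine in each argument. Hence $(P_+,P_+)$ and $(P_-,P_-)$ are the only maximizers on the whole domain.

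By compactness, for each $\delta>0$ there is a $g>0$ with the following property. If $\psi(P,P')>\psi^*-g$, then $m(P)$ and $m(P')$ are both entrywise within $\delta$ of $m(P_+)$, or both entrywise within $\delta$ of $m(P_-)$.

**Reduction.** There are constants $c_1<c_2$ such that, for cubic graphs $(V,E)$, it is NP-hard to distinguish a maximum cut of at least $c_2|E|$ from one of at most $c_1|E|$ (Berman & Karpinski, 1999). Let $\Delta=(p-p')^2$ and $\delta=\Delta(c_2-c_1)/8$. Take the corresponding $g$, and a rational $0<\epsilon\le g/6$.

The first two modes are $\bigoplus_{i\in V}\mathbb R^2$. Let $u_{i,\pm}$ denote $u_\pm$ placed in block $i$, and orient the edges arbitrarily. The slices of $\mathcal Z$ along the third mode are:

- $u_{i,\pm}u_{i,\pm}^\top$, for each vertex $i$ and each sign;
- $\sqrt\epsilon\,u_{i,\pm}u_{j,\mp}^\top$, for each edge $(i,j)$ and each sign.

Take $\lambda=1/2$. By (9),
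$$J_0^{\min}=\|\mathcal Z\|^2-\max\Big\{\sum_i\psi(P_i,P_i')+\epsilon\sum_{(i,j)\in E}\chi(P_i,P_j')\Big\}.$$
Here $P_i$ and $P_i'$ are the diagonal blocks of the two projections, and
$$\chi(P,P')=m(P)_1m(P')_2+m(P)_2m(P')_1\in[0,2].$$

Assigning $(P_+,P_+)$ or $(P_-,P_-)$ to each vertex defines a cut. The expression in braces then equals
$$|V|\psi^*+\epsilon\big(2pp'|E|+\Delta\cdot\text{cut size}\big).$$

Conversely, any choice of blocks can be rounded to such an assignment. A vertex with $\psi\le\psi^*-g$ is rounded arbitrarily. It gains at least $g$, while its three edges lose at most $6\epsilon\le g$. Every other vertex is rounded to its nearby maximizer, which does not decrease $\psi$. On an edge between two such vertices, $\chi$ changes by at most $4\delta$.

The maximum therefore exceeds its value at a maximum cut by at most $4\epsilon\delta|E|$. So the values of $J_0^{\min}$ in the two cases differ by at least $\epsilon\Delta(c_2-c_1)|E|/2$. Since $J_0^{\min}\le\|\mathcal Z\|^2=O(|E|)$, this is a constant multiplicative gap. Section B.1 extends it to the other two penalties. ∎
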